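# Inequalities for the $L_1$ Deviation under Data-Dependent Partitions of a Large Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

A known but arbitrary rule looks at an entire i.i.d. sample from an alphabet of size $a$ and then partitions the alphabet into a fixed number of cells. We ask how well the cell probabilities can be estimated from the same sample. For a Poisson sample size of mean $m$, estimation with uniformly vanishing error is possible if and only if $\log a=o(\sqrt m)$. When $a\ge m^{36}$, the minimax expected $L_1$ deviation has order $\min\{1,(\log a/\sqrt m)^{1/4}\}$, up to a factor $O((\log m)^{1/4})$. For such alphabets of polynomial size, the optimal rate is thus $m^{-1/8}$ up to logarithms. In the same range of $a$, we determine the minimax probability of a deviation $\epsilon$, for all $\epsilon$ below an absolute constant, up to a factor $O(\log m)$. Corresponding bounds hold for estimating the realized loss of an arbitrary denoiser on the channel that erases each symbol with probability $1/2$.

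**Key words:** $L_1$ distance, data-dependent events, minimax estimation, loss estimation, Poisson sampling, superposition codes.

## 1 Preliminaries

Let $\mathcal A=\{1,\dots,a\}$, $a\ge2$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

By Theorem 2.1 of Weissman, Ordentlich, Seroussi, Verdú and Weinberger [1], the empirical distribution $\bar Q$ of $r$ independent draws from a distribution $Q$ on $k$ letters satisfies

$$\Pr(\|\bar Q-Q\|_1\ge\epsilon)\le(2^k-2)e^{-r\epsilon^2/2}. \tag{1}$$

A *rule* $f$ with $k\ge2$ cells assigns to every finite sequence $\mathbf x$ over $\mathcal A$ a map $f_{\mathbf x}:\mathcal A\to\{1,\dots,k\}$. Let $X_1,X_2,\dots$ be i.i.d. with distribution $P$. We observe $\mathbf X=(X_1,\dots,X_M)$, where $M$ is independent of the $X_i$ and has a known law. The object to be estimated is the random distribution

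$$P_f=P\circ f_{\mathbf X}^{-1}.$$

For $k=2$, this amounts to the probability of an event chosen after seeing the data.

An *estimator* $\hat Q$ is a possibly randomized map from samples to distributions on $\{1,\dots,k\}$. Define

$$\delta(\epsilon)=\sup_f\inf_{\hat Q}\sup_P\Pr(\|\hat Q-P_f\|_1>\epsilon),\qquad \Delta=\sup_f\inf_{\hat Q}\sup_P E\|\hat Q-P_f\|_1 . \tag{2}$$

We also consider the *erasure model*. Each symbol of an individual sequence $x\in\mathcal A^n$ is erased independently with probability $1/2$, giving $Z$. A rule assigns to each output $z$ a map $f_z:\{1,\dots,n\}\times\mathcal A\to\{1,\dots,k\}$. The object to be estimated from $Z$ is the empirical distribution of the labels $f_Z(i,x_i)$, $1\le i\le n$. For example, the label can be the loss of a denoiser at position $i$, or the error of a predictor trained on the unerased positions. Define $\delta^{\rm er}(\epsilon)$ and $\Delta^{\rm er}$ as in (2), with $\sup_x$ in place of $\sup_P$.

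Finally, let

$$\psi(\rho)=\rho\log(e/\rho)\quad(0<\rho\le1),\qquad\psi(\rho)=1\quad(\rho>1).$$

This function is concave and non-decreasing, and $\psi(\rho/K)\ge\psi(\rho)/K$ for $K\ge1$.

## 2 Results

The upper bound depends on the sample size only through $\beta=\max_t\Pr(M=t)$.

**Theorem 2.1** *For every law of $M$, all $a,k\ge2$ and all $\epsilon>0$,*

$$\delta(\epsilon)\le C\,\psi\!\left(\frac{k\beta\log a}{\epsilon^4}\right),\qquad \Delta\le C\,(k\beta\log a)^{1/4}. \tag{3}$$

Our main result is a converse for large alphabets.

**Theorem 2.2** *There are absolute constants $c,\epsilon_0,m_0>0$ with the following property. Let $m\ge m_0$ and $1\le w\le m/4$ be integers, let $k\ge2$ and $0<\epsilon\le\epsilon_0$, and put $\lambda=\Pr(m\le M<m+w)$.*

*(i) If $a\ge m^{36}$, then*

$$\delta(\epsilon)\ge c\lambda\,\psi\!\left(\frac{\log a}{w\,\epsilon^4\log m}\right). \tag{4}$$

*(ii) If $a\ge2^{w+1}m^2$, then $\delta(\epsilon)\ge c\lambda$.*

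**Corollary 2.3** *Let $M$ be Poisson with integer mean $m$. For fixed $k$ and $m\to\infty$, we have $\Delta\to0$ if and only if $\log a=o(\sqrt m)$. For $m\ge m_0$, $a\ge m^{36}$ and $0<\epsilon\le\epsilon_0$,*

$$c\,\psi\!\left(\frac{\log a}{\epsilon^4\sqrt m\log m}\right)\le\delta(\epsilon)\le C\,\psi\!\left(\frac{k\log a}{\epsilon^4\sqrt m}\right), \tag{5}$$

$$c\min\left\{1,\left(\frac{\log a}{\sqrt m\log m}\right)^{1/4}\right\}\le\Delta\le C\left(\frac{k\log a}{\sqrt m}\right)^{1/4}. \tag{6}$$

**Theorem 2.4** *The conclusions of Corollary 2.3 hold in the erasure model, with $n,\delta^{\rm er},\Delta^{\rm er}$ in place of $m,\delta,\Delta$. The upper bounds hold for all $n\ge1$ and $a\ge2$.*

Section 3 places these results in context, and Section 4 proves them.

## 3 Discussion

Applied to the whole alphabet, (1) estimates $P_f$ for every rule with error of order $\sqrt{a/m}$. This says nothing once $a$ exceeds $m$. Particular rules can still be handled, such as the missing mass [4] and certain stable classification rules [5]. Holding out part of the sample also works, but it evaluates a partition different from the one built on all the data.

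The inequality of [1] was a tool for universal denoising [2], where one must estimate the losses of sliding-window denoisers. Ordentlich [3] showed that the standard loss-estimation approach fails for general denoisers. For erasures over large alphabets, Theorem 2.4 identifies, up to logarithmic factors, the best that any loss estimator can do.

The closest earlier work is that of Feldman, Kale, Majid and Talwar [6]. For a fixed sample size $m$ and an arbitrary rule, they use sample amplification [7] to give an explicit estimator with mean squared error roughly $a^{1/4}/\sqrt m$. This reaches alphabets of size about $m^2$. Theorem 2.2(ii) with $w=1$ confirms that a fixed sample size cannot handle $a\ge4m^2$. Poisson sampling, usually a harmless convenience, moves the boundary to $\log a\asymp\sqrt m$.

Theorem 2.1 is in the spirit of [6], with the randomness of $M$ playing the role of amplification. Its proof combines (1) with the entropy telescoping of the pinning lemma [8, 9]. One might suspect that the resulting fourth root is an artifact of this argument. Theorem 2.2(i) shows that it is not. It also shows that, in contrast to (1), the optimal tails are polynomial in $\epsilon$.

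The lower bound has two parts.

1. We build a regression problem with about $\epsilon^{-2}$ hidden components, each of amplitude about $\epsilon$. Informally, each stays undecided for about $\epsilon^{-2}$ observations. Together they can therefore keep the posterior undecided for about $\epsilon^{-4}$ observations.
2. We shift this problem to sample size $m$ by adding a linear nuisance term that absorbs almost all the observations. The essential point is that the undecided component remains visible in a bounded statistic of the unobserved data.

The first part uses sparse superposition codes [10], with randomized thresholds reminiscent of the isolation lemma [12]. The second is a real-valued form of linear secret sharing [11].

Some questions remain open. The two sides of (5) differ by a factor of up to order $\log m$ for fixed $k$, and we do not match the dependence on $k$. We do not determine the rate for $a<m^{36}$, which includes binary sequences in the erasure model. The exponent $36$ has not been optimized. Our estimators come from a minimax theorem and are not claimed to be efficient.

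## 4 Proofs of main theorems

We use three propositions, whose proofs are deferred to Appendix A.

**Proposition 4.1** *Let $P$ be drawn from a finitely supported prior, and put $h(t)=H(X_{t+1}|X_1,\dots,X_t)$. Suppose that $h(0)-h(t)\le H_0$ for all $t$, where $H_0>0$. Then, for every rule and every $\epsilon>0$,*

$$\Pr\big(\|E[P_f|\mathbf X]-P_f\|_1>\epsilon\big)\le C\,\psi(k\beta H_0/\epsilon^4).$$

The second proposition concerns the following *regression with hints*. Given $\eta\in(0,1]$ and an integer $\tau$, set

$$B=\lfloor\eta^{-2}\rfloor,\qquad R=8\tau\eta^2,\qquad J=\lceil e^{3R/4}\rceil .$$

We will only use $R\ge1$. A *candidate* is a pair $\alpha=(b,j)$ with $1\le b\le B$ and $1\le j\le J$. We call $b$ its *section*.

- The indices $v_1,\dots,v_B$ are independent and uniform on $\{1,\dots,J\}$. The vector $\theta=\theta(v)\in\{0,1\}^{BJ}$ indicates the *true* candidates $(b,v_b)$.
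- Given $v$, the candidates receive independent *hints* $s_\alpha$. A true hint is uniform on $[0,R]$. Any other hint has density $e^{-s}/R$ on $[0,R]$ and equals $-\infty$ with the remaining probability.
- Independently, $L$ is uniform on $\{\tau,\dots,2\tau-1\}$. Given $L$, the $L\times BJ$ matrix $\Xi$ and the vector $W\in\mathbb R^L$ have independent standard Gaussian entries, and $Y=\eta\,\Xi\theta+W$.

The data are $(L,s,\Xi,Y)$. The likelihood ratio of a true hint to a false one is $e^s$, so the posterior of $v$ is

$$\pi(v')\propto\exp\Big(\sum_b s_{b,v'_b}-\tfrac12\|Y-\eta\,\Xi\theta(v')\|_2^2\Big). \tag{7}$$

Let $p_\alpha$ be the posterior probability that $\theta_\alpha=1$.

**Proposition 4.2** *There is an absolute constant $\eta_1>0$ such that, if $\eta\le\eta_1$ and $\tau\eta^4\ge2$, then*

$$E\max_\alpha\min(p_\alpha,1-p_\alpha)\ge c\,\frac{\log(\tau\eta^4)}{\tau\eta^4}.$$

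The third proposition concerns least-squares residuals. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^d$, $d\ge1$. Let $T$ be a set of $d+L$ indices, $L\ge1$. Let $G$ be the matrix with rows $g_l$, $l\in T$, and put $G^+=(G^\top G)^{-1}G^\top$. For $i\notin T$, define $c_i\in\mathbb R^N$ by

$$\langle c_i,y\rangle=y_i-\langle g_i,G^+y_T\rangle,\qquad y\in\mathbb R^N. \tag{8}$$

**Proposition 4.3** *For distinct $i,i'\notin T$, we have $E\cos^2\angle(c_i,c_{i'})\le1/(L+2)$.*

**Proof of Theorem 2.1:** Fix a rule. The randomized estimators form a compact convex set, namely a countable product of spaces of probability measures on a simplex. For each $P$, both risks in (2) are affine and lower semicontinuous on this set. By the minimax theorem [13], each minimax risk is the supremum of the Bayes risks over finitely supported priors.

Proposition 4.1 with $H_0=\log a$ now gives the first bound in (3). For a given prior, the same estimator serves for all $\epsilon$. Integrating its tail bound gives the second bound, because $\int_0^\infty\psi(u^{-4})\,du<\infty$. □

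**Proof of Theorem 2.2:** We first reduce to a finite population. Let $2m\le N\le2m^2$. Consider a random sequence $x_1,\dots,x_N$, which may depend on a *public* random variable $\omega$. An observer sees $\omega$, an independent uniformly random set $T$ of $t$ indices, and $x_T$. A *marking rule* decides whether each $i\notin T$ is marked, as a function of $(\omega,T,x_T,i,x_i)$. Let $F$ be the fraction of unobserved indices that are marked.

We prove two claims. In each, one population and one marking rule work for every $t$ with $m\le t<m+w$.

*Claim A.* For every integer $S\ge1$, there is a construction with at most $m^{11(S+2)}$ symbols in which every estimate of $F$ errs by more than $4\epsilon/3$ with probability at least $c\,\psi(S/(w\epsilon^4))$.

*Claim B.* There is a construction with $2^w$ symbols in which every estimate of $F$ errs by more than $1/8$ with probability at least $1/5$.

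To deduce the theorem, take $N=2m^2$ and let $P$ be uniform on the $N$ pairs $(i,x_i)$. Since $t\le5m/4$, a sample of size $t$ has distinct indices with probability at least $1/2$. Conditionally on this event, its index set is uniform.

Let the first cell of the rule consist of the pairs $(i,x)$ with $i\notin T$ that the marking rule would mark. This cell has probability $(1-t/N)F$. Because $1-t/N\ge3/8$, an estimate with $L_1$ error at most $\epsilon$ gives $F$ to within $4\epsilon/3$.

The claims thus bound the error probability from below, averaged over $\omega$ and $x$, even for estimators that know $\omega$. As $\omega$ determines the rule, the same bound holds for $\delta(\epsilon)$, with the extra factor $\lambda/2$. For (i), take $S=\lfloor\log a/(36\log m)\rfloor$ and note that $2m^2\cdot m^{11(S+2)}\le m^{36S}\le a$. For (ii), use Claim B with $\epsilon_0\le3/32$.

*Proof of Claim B.* The symbol $x_i$ has one bit for each $t$ in the window. This bit is an inner product $\langle g_i,u\rangle$ over $\mathbb F_2$. Here the $g_i$ are public, $u$ is hidden, and all are independent and uniform in $\mathbb F_2^{t+1}$, with independent choices for different $t$.

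When $|T|=t$, the observed vectors $g_i$ are linearly independent with probability at least $1/2$. Exactly two equally likely values of $u$ then remain. Mark $i$ if its bit agrees with the lexicographically first of these. If that value is correct, then $F=1$. Otherwise $F$ is an average of $N-t$ fair bits, and it exceeds $5/8$ with probability at most $16/(N-t)$.

An estimate within $1/8$ of $F$ distinguishes $F=1$ from $F\le5/8$. Its error probability is therefore at least $1/4-16/(N-t)\ge1/5$ for large $m_0$.

*Proof of Claim A.* Let $\eta_0\le\min(\eta_1,1)$ be a small absolute constant, chosen at the end, and put

$$\epsilon_0=\eta_0/30,\qquad\tau=\max\{\lceil2\eta_0^{-4}\rceil,\lceil w/S\rceil\},\qquad\eta=\max\{30\epsilon,(2/\tau)^{1/4}\}.$$

Then $\eta\le\eta_0$, and $\tau\le m/4$ for large $m_0$. Moreover,

$$2\le\tau\eta^4\le C\max\{1,w\epsilon^4/S\}.$$

By the properties of $\psi$, it suffices to bound the error probability below by $c\log(\tau\eta^4)/(\tau\eta^4)$.

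*Step 1: the population.* Choose a public residue modulo $\tau$ uniformly at random. The *offsets* are the integers $d$ in this residue class with $m-2\tau<d<m+w-\tau$. They are positive, and there are at most $S+2$ of them. For each $t$ in the window, exactly one offset satisfies $\tau\le t-d<2\tau$. For this offset, $L=t-d$ is uniform on $\{\tau,\dots,2\tau-1\}$.

The symbol $x_i$ has one component for each offset. The components are constructed independently, as follows. Draw $v$ and $s$ as in the regression with hints, and make $s$ public. Draw public standard Gaussian vectors $g_i\in\mathbb R^d$ and $\xi_i\in\mathbb R^{BJ}$. Draw hidden variables $u\sim\mathcal N(0,m^6I_d)$ and $w_i\sim\mathcal N(0,1)$. Set

$$y_i=\langle g_i,u\rangle+\eta\langle\xi_i,\theta\rangle+w_i. \tag{9}$$

Divide $[-m^6,m^6]$ into intervals of length $m^{-4}$. The component of $x_i$ is the interval nearest to $y_i$. It takes $2m^{10}\le m^{11}$ values, as required. Let $\tilde y_i$ be a uniformly random point of this interval, whose relative position in the interval is public and independent of everything else.

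Given $(g,\xi,s,v,u)$, the $y_i$ are independent Gaussians of variance one. Averaging such a density over intervals of length $\gamma$ changes it by at most $\gamma/2$ in total variation. Also, $Ey_i^2\le2m^7$. Hence the laws of $(g,\xi,s,v,u,\tilde y)$ and $(g,\xi,s,v,u,y)$ differ in total variation by at most

$$Nm^{-4}/2+2Nm^7/m^{12}\le2m^{-2}. \tag{10}$$

*Step 2: the marking rule.* Given $T$, use the component whose offset satisfies $\tau\le t-d<2\tau$. We describe and analyze the rule with $y$ as input. The actual rule uses $\tilde y$ instead, and (10) will account for the difference.

Let $V$ be a $t\times L$ matrix, chosen as a measurable function of $G$, whose columns form an orthonormal basis of the orthogonal complement of the range of $G$. Let $\xi_T$ be the matrix with rows $\xi_l$, $l\in T$. Put

$$\Xi=V^\top\xi_T,\qquad Y=V^\top y_T=\eta\,\Xi\theta+V^\top w_T .$$

Then $(v,L,s,\Xi,Y)$ has exactly the law of the regression with hints. Compute the $p_\alpha$ from (7), and let $\alpha^*$ be the first candidate maximizing $\min(p_\alpha,1-p_\alpha)$.

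Write $\xi^\alpha\in\mathbb R^N$ for the vector of $\alpha$-coordinates of $\xi_1,\dots,\xi_N$. With $c_i$ as in (8), mark $i\notin T$ if

$$\langle c_i,y\rangle\,\langle c_i,\xi^{\alpha^*}\rangle>0. \tag{11}$$

Among the unobserved values, this condition involves only $y_i$.

*Step 3: $F$ reveals $\theta_{\alpha^*}$.* The vector $c_i$ annihilates the first term of (9). Its restriction to $T$ lies in the range of $G$, so it is orthogonal to the columns of $V$. Consequently, given $g$, the variables $\langle c_i,\xi^\alpha\rangle$ and $\langle c_i,(w_l)_l\rangle$ are jointly independent of $(v,s,\Xi,Y)$.

Condition on $(L,g,v,s,\Xi,Y)$, which fixes $\alpha^*$. The pairs

$$U_i=\big(\langle c_i,y\rangle,\langle c_i,\xi^{\alpha^*}\rangle\big)/\|c_i\|_2$$

are then centered and jointly Gaussian, with

$$E\,U_iU_{i'}^\top=\cos\angle(c_i,c_{i'})\begin{pmatrix}1+\eta^2B&\eta\theta_{\alpha^*}\\ \eta\theta_{\alpha^*}&1\end{pmatrix}.$$

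The conditional mean of $F$ is therefore $\mu_{\theta_{\alpha^*}}$, where

$$\mu_0=\frac12,\qquad\mu_1=\frac12+\frac1\pi\arcsin\frac{\eta}{\sqrt{1+\eta^2B}}>\frac12+\frac\eta5 .$$

The indicator of (11) is an even function of $U_i$. After whitening, its Hermite expansion has no terms of degree one. Hence the covariance of the indicators at $i$ and $i'$ is at most $\frac14\cos^2\angle(c_i,c_{i'})$. By Proposition 4.3 and $N-t\ge\tau$,

$$E(F-\mu_{\theta_{\alpha^*}})^2\le\frac14\Big(\frac1{N-t}+\frac1{L+2}\Big)\le\frac1{2\tau}.$$

Chebyshev's inequality and (10) give, for the actual rule,

$$\Pr\big(|F-\mu_{\theta_{\alpha^*}}|>\eta/20\big)\le\frac{200}{\tau\eta^2}+2m^{-2}. \tag{12}$$

*Step 4: $\theta_{\alpha^*}$ cannot be guessed.* Apart from independent randomness, the observer has $(L,g,\xi,s,\tilde y_T)$. By (10), we may replace $\tilde y_T$ by $y_T$ at a cost of $2m^{-2}$. Knowing $y_T$ is equivalent to knowing $Y$ and

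$$G^+y_T=u+\zeta,\qquad\zeta=G^+(\eta\,\xi_T\theta+w_T).$$

The formula for the mean of an inverse Wishart matrix gives

$$E\big[\|\zeta\|_2^2\,\big|\,L\big]=(1+\eta^2B)\frac{d}{L-1}\le3m .$$

Given $L$, the vector $u$ is independent of $(g,\xi,s,v,Y,\zeta)$. So replacing $u+\zeta$ by $u$ costs at most $E\|\zeta\|_2/m^3\le m^{-2}$ in total variation.

After this replacement, the observations other than $(L,s,\Xi,Y)$ are conditionally independent of $v$ given $(L,s,\Xi,Y)$. The posterior is then (7). By Proposition 4.2, every guess of $\theta_{\alpha^*}$ is wrong with probability at least

$$c\,\frac{\log(\tau\eta^4)}{\tau\eta^4}-3m^{-2}. \tag{13}$$

*Step 5: conclusion.* Given an estimate of $F$, guess $\theta_{\alpha^*}$ according to which of $\mu_0,\mu_1$ is nearer. Since $4\epsilon/3<\eta/20$, this guess is correct unless the estimate errs by more than $4\epsilon/3$ or the event in (12) occurs. Subtracting (12) from (13), and using $\tau\eta^4\le m$, we find that the estimate errs with probability at least

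$$\frac{c\log(\tau\eta^4)-200\eta_0^2-5/m}{\tau\eta^4}.$$

Choose $\eta_0$ small and then $m_0$ large. Since $\tau\eta^4\ge2$, Claim A follows. □

**Proof of Corollary 2.3:** Here $\beta\le m^{-1/2}$, so Theorem 2.1 gives the upper bounds and the sufficiency of $\log a=o(\sqrt m)$.

For $w=\lceil\sqrt m\rceil$, the central limit theorem gives $\lambda\ge c$ for large $m$. Thus (4) yields the lower bound in (5). The lower bound in (6) follows from $\Delta\ge\epsilon\,\delta(\epsilon)$ with

$$\epsilon=\min\big\{\epsilon_0,\ (\log a/(\sqrt m\log m))^{1/4}\big\}.$$

Finally, suppose that $\log a\ge\kappa\sqrt m$ along a subsequence, with $\kappa>0$. Then Theorem 2.2(ii) applies for large $m$ with $w=\lfloor\kappa\sqrt m\rfloor$, and $\lambda$ stays bounded away from zero. So does $\Delta$. □

**Proof of Theorem 2.4:** For the upper bounds, draw a Poisson number of samples, with mean $n\log2$, from the uniform distribution on the pairs $(i,x_i)$. Each index appears independently with probability $1/2$. This sample therefore determines an erasure-channel output $Z$. Conversely, it can be simulated from $Z$.

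Under any prior on $x$, we have $\log n\le h(t)\le\log n+\log a$. Proposition 4.1 applies with $H_0=\log a$ and $\beta\le C/\sqrt n$. The minimax argument of Theorem 2.1 gives the upper bounds.

For the lower bounds, use Claims A and B with $N=n$ and $m=\lfloor n/2\rfloor$. Given its size, the set of unerased indices is uniform. Give label 1 to the marked indices and label 2 to all others. The frequency of label 1 is $(1-t/N)F$, as before. The size $t$ is binomial, so the choices of $w$, $S$ and $\epsilon$ made above apply with $n$ in place of the Poisson mean. □

## Appendix

## A Proofs of propositions

**Proof of Proposition 4.1:** Condition on $M=t$, and extend the sample by $r$ further draws. Let $\bar Q$ be the empirical distribution of the labels $f_{\mathbf X}(X_{t+1}),\dots,f_{\mathbf X}(X_{t+r})$. For $j\ge t$, put

$$\nu_j=E[P|X_1,\dots,X_j],\qquad Q_j=\nu_j\circ f_{\mathbf X}^{-1}=E[P_f|X_1,\dots,X_j].$$

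Given $P$ and $\mathbf X$, the new labels are i.i.d. with law $P_f$. Integrating (1) gives

$$E\exp\big(r\|\bar Q-P_f\|_1^2/4\big)\le1+(2^k-2)\int_0^\infty e^{-y}dy\le2^k .$$

By conditional Jensen, the same bound holds with $Q_{t+r}$ in place of $P_f$. Thus each of $\|\bar Q-P_f\|_1$ and $\|\bar Q-Q_{t+r}\|_1$ exceeds $\epsilon/3$ with probability at most $2^ke^{-r\epsilon^2/36}$.

Pinsker's inequality and exchangeability give

$$E\|Q_{t+r}-Q_t\|_1^2\le2ED(\nu_{t+r}\|\nu_t)=2\big(h(t)-h(t+r)\big).$$

The sequence $h$ is non-increasing, so

$$\sum_t\Pr(M=t)\big(h(t)-h(t+r)\big)\le\beta rH_0 .$$

By the triangle inequality and Markov's inequality,

$$\Pr(\|Q_M-P_f\|_1>\epsilon)\le2^{k+1}e^{-r\epsilon^2/36}+\frac{18\beta rH_0}{\epsilon^2}.$$

We may assume that $\epsilon\le2$ and $\rho=k\beta H_0/\epsilon^4\le1$. Taking $r=\lceil36(k+1+\log(1/\rho))/\epsilon^2\rceil$ bounds the right side by $C\psi(\rho)$. □

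**Proof of Proposition 4.2:** Since $R\ge16/\eta_1^2$, we may assume that $R$ exceeds any fixed constant. Put $\rho=B/R$, so that

$$\frac1{16\tau\eta^4}\le\rho\le\frac1{8\tau\eta^4},\qquad\rho\ge\frac1R\ge e^{-R/32}. \tag{A.1}$$

Write $s_b^*=s_{b,v_b}$ and $p_b^*=p_{b,v_b}$. Let $\mathcal F_b$ be generated by $L,v,\Xi,W$ and all hints other than $s_b^*$. By (7),

$$\operatorname{logit}p_b^*=s_b^*-h_b, \tag{A.2}$$

where $\operatorname{logit}p=\log(p/(1-p))$ and $h_b\in[-\infty,\infty)$ is $\mathcal F_b$-measurable. The hint $s_b^*$ is uniform on $[0,R]$ and independent of $\mathcal F_b$.

For any non-negative function $g$ of a candidate and the data,

$$E\sum_\alpha p_\alpha\,g(\alpha)=\sum_bE\,g(b,v_b). \tag{A.3}$$

Combining (A.2) and (A.3), for $0<q_1<q_2<1$ we obtain

$$E\,\#\{\alpha:q_1\le p_\alpha\le q_2\}\le\frac{\rho}{q_1}(\operatorname{logit}q_2-\operatorname{logit}q_1). \tag{A.4}$$

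*Step 1: the threshold $h_b$ is often in range.* We show that $\mathcal E_b=\{R/16\le h_b\le7R/8\}$ has probability at least $1/20$.

As $p^*_b$ is the posterior probability of the true one of $J$ values, $E[1/p_b^*]\le J$. By (A.2) and independence, $Ee^{h_b}\le J/Ee^{-s_b^*}\le2RJ$. It follows that both $\Pr(h_b>7R/8)$ and $E(h_b-7R/8)_+$ are at most $4Re^{-R/8}$.

For the other direction, reveal all sections except $b$. Compare the law of the data given $v_b$ with the law in which all hints of section $b$ are false and its signal is absent. The average divergence is $Es_b^*+\eta^2EL/2$, and it bounds the mutual information with $v_b$. Therefore

$$E\log\frac1{p_b^*}=H(v_b|\text{data})\ge\log J-\frac R2-\tau\eta^2\ge\frac R8 .$$

On the other hand,

$$\log\frac1{p_b^*}\le\log2+(h_b)_+\le\log2+\frac R{16}+\frac{7R}8\,1\Big(h_b\ge\frac R{16}\Big)+\Big(h_b-\frac{7R}8\Big)_+ .$$

Taking expectations gives $\Pr(\mathcal E_b)\ge1/14-O(1/R)\ge1/20$.

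*Step 2: posterior correlations are small.* Let $\hat\theta$ and $\Sigma$ be the posterior mean and covariance of $\theta$. Then $\operatorname{tr}\Sigma\le B\le\eta^{-2}$. Given one more observation $Y'=\eta\langle\xi,\theta\rangle+W'$, consider the estimate

$$\hat\theta+\frac\eta4\,\Sigma\xi\,\big(Y'-\eta\langle\xi,\hat\theta\rangle\big).$$

By the Gaussian fourth-moment formula, it lowers the conditional mean squared error by

$$\frac{\eta^2}2\operatorname{tr}\Sigma^2-\frac{\eta^2}{16}\Big[\operatorname{tr}\Sigma^2+\eta^2\big(\operatorname{tr}\Sigma\operatorname{tr}\Sigma^2+2\operatorname{tr}\Sigma^3\big)\Big]\ge\frac{\eta^2}4\operatorname{tr}\Sigma^2 .$$

The total decrease of the minimum mean squared error over $L=\tau,\dots,2\tau-1$ is at most $B$. Since $L$ is uniform,

$$E\operatorname{tr}\Sigma^2\le\frac{4B}{\tau\eta^2}=32\rho. \tag{A.5}$$

On $\mathcal E_b$, let $p^1_\alpha$ and $p^0_\alpha$ be the probabilities of $\theta_\alpha(v')=1$ under $\pi(\cdot\,|\,v'_b=v_b)$ and $\pi(\cdot\,|\,v'_b\ne v_b)$, respectively. These quantities are $\mathcal F_b$-measurable, and

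$$p_\alpha=(1-p_b^*)p^0_\alpha+p_b^*p^1_\alpha,\qquad\Sigma_{\alpha,(b,v_b)}=p_b^*(1-p_b^*)(p^1_\alpha-p^0_\alpha). \tag{A.6}$$

Put $A_b=\sum_\alpha(p^1_\alpha-p^0_\alpha)^2$. On $\mathcal E_b$, we have $|s_b^*-h_b|\le1$ with conditional probability $2/R$, and in that case $p_b^*(1-p_b^*)\ge1/6$. Hence

$$E\operatorname{tr}\Sigma^2\ge\frac1{18R}\sum_bE[1_{\mathcal E_b}A_b].$$

By (A.5) and the symmetry of the sections,

$$E[1_{\mathcal E_b}A_b]\le576. \tag{A.7}$$

*Step 3: undecided candidates do not cluster.* Fix $q\in[\rho,1/8]$, and define

$$N_q=\#\{\alpha:q\le p_\alpha<2q\},\qquad D_b=\#\{\alpha:q/2\le p^0_\alpha\le3q\}.$$

Suppose that $\mathcal E_b$ holds and $q\le p_b^*<2q$. By (A.6), a candidate counted by $N_q$ has $p^0_\alpha\le3q$. If it also has $p^0_\alpha<q/2$, then $p^1_\alpha-p^0_\alpha>1/4$. In this situation, therefore,

$$N_q\le D_b+16A_b. \tag{A.8}$$

To bound $D_b$, consider instead the event $s_b^*\le R/32$. It has probability $1/32$ and is independent of $\mathcal F_b$. Together with $\mathcal E_b$, it gives $p_b^*\le e^{-R/32}\le q$. By (A.6), every candidate counted by $D_b$ then has $q/4\le p_\alpha\le4q$. So (A.4) yields

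$$E[1_{\mathcal E_b}D_b]\le32\cdot\frac{4\rho}q\log32\le448 .$$

Combining this with (A.7), Step 1 and Markov's inequality, we find that the $\mathcal F_b$-measurable event

$$\mathcal E_b'=\mathcal E_b\cap\{D_b+16A_b\le4\cdot10^5\}$$

has probability at least $1/40$.

*Step 4: conclusion.* On $\mathcal E_b'$, the interval $[h_b+\operatorname{logit}q,\ h_b+\operatorname{logit}2q)$ lies in $[0,R]$, by (A.1), and has length at least $\log2$. Thus $q\le p_b^*<2q$ with conditional probability at least $(\log2)/R$. Using (A.3) and (A.8), with $0/0=0$,

$$2q\Pr(N_q\ge1)\ge E\sum_\alpha\frac{p_\alpha1(q\le p_\alpha<2q)}{N_q}=\sum_bE\,\frac{1(q\le p_b^*<2q)}{N_q}\ge c\rho .$$

If $N_q\ge1$, then $\max_\alpha\min(p_\alpha,1-p_\alpha)\ge q$. Hence

$$E\max_\alpha\min(p_\alpha,1-p_\alpha)\ge\int_\rho^{1/8}\frac{c\rho}{2q}\,dq=\frac{c\rho}2\log\frac1{8\rho}.$$

The proposition follows from (A.1). □

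**Proof of Proposition 4.3:** Work in $\mathbb R^{T\cup\{i,i'\}}$, and let

$$K=\Big\{z:\sum_lz_lg_l=0\Big\}.$$

This is a uniformly random subspace of dimension $L+2$. Let $\Pi$ be the orthogonal projection onto it.

Both $c_i$ and $c_{i'}$ belong to $K$. Their restrictions to $T$ lie in the range of $G$, so they are orthogonal to $K\cap\{e_i,e_{i'}\}^\perp$. They therefore lie in the plane spanned by $\Pi e_i$ and $\Pi e_{i'}$. By (8), they form the dual basis of this pair. Consequently,

$$\cos^2\angle(c_i,c_{i'})=\cos^2\angle(\Pi e_i,\Pi e_{i'}).$$

By rotational invariance, the law of the right side is unchanged if $e_{i'}$ is replaced by an independent standard Gaussian vector $z$ in $e_i^\perp$. Given $K$, the vector $\Pi z$ has covariance $\Pi-(\Pi e_i)(\Pi e_i)^\top$.

Take an orthonormal basis of $K$ whose first vector points along $\Pi e_i$. In this basis, $\Pi z$ has coordinates $\sigma z_1,z_2,\dots,z_{L+2}$, where $0\le\sigma\le1$ and the $z_j$ are independent standard Gaussians. The squared cosine is therefore at most $z_1^2/\sum_jz_j^2$, which has mean $1/(L+2)$. □
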